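# The exact price of the triggering threshold in distributed online constrained convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed online convex optimization with time-varying inequality constraints when an agent broadcasts its decision only after moving a distance $\tau_t$ from its last broadcast. For this protocol, Zhang et al. proved $\mathcal O(\sqrt{T\Psi_T})$ static network regret and $\mathcal O((T^3\Psi_T)^{1/4})$ network cumulative constraint violation, where $\Psi_T=\sum_{t\le T}\tau_t$. We determine the optimal dependence on the thresholds. For every non-increasing threshold sequence bounded by a quarter of the diameter of the decision set, the dimension-free minimax regret against comparators of path-length at most $P$ has order
$$\sqrt{(1+P)T}+(1+P)^{1/3}\Big(\sum_{t=1}^T\sqrt{\tau_t}\Big)^{2/3}.$$
One algorithm attains this regret together with a violation that is larger by at most a factor $\mathcal O(\sqrt{\log T})$. Thus $\sqrt{T\Psi_T}$ improves to at most $\sqrt T+(T\Psi_T)^{1/3}$, and a constant threshold gives regret $\Theta(T^{2/3})$. We also show that, for slowly decaying thresholds, no deterministic algorithm is optimal for all path-lengths at once.

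**Keywords:** Cumulative constraint violation, dynamic regret, event-triggered communication, minimax lower bound

## 1. Introduction

In distributed online convex optimization, networked agents repeatedly choose decisions before seeing their private losses and try to keep the network-wide loss small [1, 2, 3]. Exchanging decisions at every iteration is expensive. The authors of [4] therefore let an agent transmit only when its decision has moved by a threshold $\tau_t$, and obtain sublinear regret for vanishing thresholds.

Zhang et al. [5] bring this protocol to problems with time-varying inequality constraints, building on the primal–dual method of [6]. With the best choice of its free parameter, Theorem 1 of [5] states that
$$\text{Net-Reg}=\mathcal O\big(\sqrt{T\Psi_T}+\sqrt{T/\Psi_T}\,P_T\big),\qquad \text{Net-CCV}=\mathcal O\big((T^3\Psi_T)^{1/4}\big),\tag{1}$$
where $\Psi_T=\sum_{t\le T}\tau_t$ and $P_T$ is the path-length of the comparator. A bandit version is given in [7].

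Later progress concerns other models. For a single agent, the authors of [8] obtain $\mathcal O(\sqrt T)$ regret and $\mathcal O(\sqrt T\log T)$ violation, and the authors of [9] remove the logarithm at the cost of dimension-dependent factors. The authors of [10] report $\mathcal O(\sqrt T)$ bounds when the global functions are revealed to all agents and beliefs are exchanged at every iteration. The authors of [11] obtain $\mathcal O(T^{2/3})$ bounds with randomized triggers under Slater's condition. Lower bounds are known when the number of switches or communication rounds is capped [12, 13]. They do not apply here, since a threshold puts no cap on the number of broadcasts. To our knowledge, the threshold dependence in (1) has not been improved, and no lower bound in terms of the thresholds is known.

Our results are expressed through
$$S_T=\sum_{t=1}^T\sqrt{\tau_t},\qquad \Gamma_T(u)=\sqrt{uT}+(uS_T^2)^{1/3},\qquad u\ge1.\tag{2}$$
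By the Cauchy–Schwarz inequality, $S_T^2\le T\Psi_T$. The contributions are the following.

- In Theorem 1 and Corollary 1, we obtain regret $\mathcal O(\Gamma_T(u))$ against comparators of path-length $\mathcal O(u)$, with violation $\mathcal O(\Gamma_T(u)\sqrt{\log T})$. The triggering rule is that of [5], and messages contain only decisions. Another tuning recovers (1) (Corollary 2). The thresholds need not vanish, whereas they must in [5, Remark 8].
- In Theorem 2, we prove a lower bound $\Omega(\Gamma_T(u))$ on each metric, for each threshold sequence. It holds even for randomized algorithms that attach arbitrary data to their broadcasts.
- In Theorem 3, we show that deterministic algorithms cannot avoid tuning to the path-length when the thresholds decay slowly, even in dimension one.

Several ingredients are borrowed. Blocking is used as in [12, 13]. Multipliers proportional to the violation appear in [14], and the related Polyak feasibility steps in [15]. Our halving of the loss step-size is a discrete counterpart of the exponential potential of [8]. Dither is a classical control technique [16]. Hiding information in random orthogonal directions follows [17], and the exponent $2/3$ is familiar from learning with priced actions [18]. The main new step is to show that a broadcast can always be provoked at cost $\mathcal O(\tau_t)$, and that in the worst case this cost cannot be avoided.

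Section 2 states the problem, and Section 3 gives the algorithm and the metrics. Section 4 contains the results, Section 5 an example, and Section 6 the conclusions. The theorems are proved in the appendices.

**Notations.** We write $[n]=\{1,\dots,n\}$. The norm is Euclidean, $\mathcal P_{\mathbb X}$ is the projection onto $\mathbb X$, and $[\cdot]_+$ is the componentwise positive part. Constants in $\mathcal O(\cdot)$ and $\Theta(\cdot)$ depend only on the quantities $n,B,w,G,D$ introduced below, and on the parameters of any specific threshold sequence under discussion. They never depend on the dimension.

## 2. Problem formulation and motivation

There are $n\ge2$ agents. At iteration $t$, agent $i$ chooses $x_{i,t}\in\mathbb X\subset\mathbb R^p$. It then observes the values and subgradients at $x_{i,t}$ of a loss $f_{i,t}:\mathbb X\to\mathbb R$ and a constraint function $g_{i,t}:\mathbb X\to\mathbb R^{m_i}$. Set $f_t=\frac1n\sum_jf_{j,t}$ and $g_t=\mathrm{col}(g_{1,t},\dots,g_{n,t})$. Let $\mathcal X_T$ be the set of sequences $(y_1,\dots,y_T)$ in $\mathbb X$ with $g_t(y_t)\le0$ for all $t$.

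Every agent broadcasts at $t=1$, and $\hat x_{i,t}$ denotes its latest broadcast up to iteration $t$. For $t\ge2$,
$$\text{agent } i\text{ broadcasts }x_{i,t}\quad\Longleftrightarrow\quad\|x_{i,t}-\hat x_{i,t-1}\|\ge\tau_t.\tag{3}$$
A broadcast at iteration $t$ reaches the out-neighbors of the sender in a directed graph $([n],\mathcal E_t)$. The mixing matrix $W_t$ has $[W_t]_{ij}>0$ if $(j,i)\in\mathcal E_t$ or $i=j$, and $[W_t]_{ij}=0$ otherwise.

**Assumption 1.** The set $\mathbb X$ is convex and compact, with diameter $D>0$. The functions $f_{i,t}$ and the components of $g_{i,t}$ are convex. At every point of $\mathbb X$ they have subgradients with $\|\partial f_{i,t}\|\le G$ and $\|\partial g_{i,t}\|\le G$.

**Assumption 2.** Each $W_t$ is doubly stochastic, with positive entries at least $w>0$. The union of any $B$ consecutive graphs is strongly connected.

**Assumption 3.** The thresholds satisfy $D/4\ge\tau_1\ge\tau_2\ge\dots>0$.

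These are the assumptions of [5], except for the bound $D/4$, which Remark 2 relaxes. As in [5], it suffices for our results that some fixed point satisfies all the constraints.

In [5], each gradient step starts from an average of the last broadcasts. A step shorter than $\tau_t$ is therefore forgotten. This forces large step-sizes and produces the term $\sqrt{T\Psi_T}$. We ask which part of that term is due to the rule (3) itself.

## 3. Distributed event-triggered online primal–dual algorithm with dither

### 3.1. Algorithm description

Each agent keeps a nominal decision that is updated once per block. To be heard, it briefly oscillates near this point with amplitude $2\tau_t$. All agents use the same oscillation, so it cancels in the consensus step.

The algorithm has parameters $1\le u\le U$. Write $\Gamma=\Gamma_T(u)$, $H=n(B+1)$ and $\sigma=(S_T/u)^{1/3}$. Define
$$t_1=1,\qquad \ell_k=H+\lceil\sigma\sqrt{\tau_{t_k}}\,\rceil,\qquad t_{k+1}=t_k+\ell_k.$$
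Block $k$ is $I_k=\{t_k,\dots,t_{k+1}-1\}$, and $K$ is the index of the block containing $T$. The first $H$ iterations of a block are divided into $n$ *frames* of $B+1$ iterations. Set
$$\delta=\frac{w^2}{2Bn^2},\quad \gamma=\frac{\delta}{20G^2},\quad \Lambda^2=\frac{\Gamma^2}{u}+\sum_{k=1}^K\ell_k^2,\quad \alpha_0=\frac{D\sqrt{\gamma u}}{\Lambda},\quad \bar Z=\frac{18nD^2U}{\gamma}.\tag{4}$$

Fix $a^+,a^-\in\mathbb X$ at distance $D$. Let $a_t=a^+$ for even $t$ and $a_t=a^-$ for odd $t$. An agent with nominal decision $z_{i,k}$ *dithers* during a frame of block $k$ if throughout the frame it plays
$$x_{i,t}=(1-\rho_k)z_{i,k}+\rho_ka_t,\qquad \rho_k=2\tau_{t_k}/D\le1/2.$$

Let $h_{i,t}(x)=\|[g_{i,t}(x)]_+\|$. This function is convex. A subgradient of norm at most $G$ is $\partial g_{i,t}(x)[g_{i,t}(x)]_+/h_{i,t}(x)$ if $h_{i,t}(x)>0$, and $0$ otherwise. Let $\tilde f_{i,t}$ and $\tilde h_{i,t}$ be the affine minorants of $f_{i,t}$ and $h_{i,t}$ given by their values and subgradients at $x_{i,t}$.

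**Algorithm 1** (agent $i$; broadcasts always follow (3)).

Initialize $z_{i,1}=a^+$, $\alpha=\alpha_0$ and $Z_i=0$, with a flag down. For $k=1,\dots,K$:

1. *Consensus.* Dither during frame 1, and compute
$$v_{i,k}=z_{i,k}+\frac1B\sum_{t=t_k+1}^{t_k+B}\sum_{j=1}^n[W_t]_{ij}(x_{j,t}-x_{i,t}).$$
2. *Alarm.* In each of the frames $2,\dots,n$, dither if the flag is up. If it is down, repeat the previous decision, and raise the flag at the end of the frame if a broadcast was received during that frame.
3. *Hold.* Play $z_{i,k}$ for the rest of the block.
4. *Primal–dual update.* Compute
$$q_{i,k}=\Big[\frac1{\ell_k}\sum_{t\in I_k}\tilde h_{i,t}(z_{i,k})\Big]_+,\qquad d_{i,k}=\sum_{t\in I_k}\Big(\alpha\nabla\tilde f_{i,t}+\frac{\gamma q_{i,k}}{\ell_k}\nabla\tilde h_{i,t}\Big),$$
and set $z_{i,k+1}=\mathcal P_{\mathbb X}(v_{i,k}-d_{i,k})$.
5. *Restart check.* If the flag is up, reset $z_{i,k+1}=a^+$ and $Z_i=0$, halve $\alpha$, and lower the flag. Otherwise, add $q_{i,k}^2$ to $Z_i$ and raise the flag if $Z_i\ge\bar Z$.

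Lemma 1 shows that the decisions needed in step 1 are indeed received. The flag is never transmitted, because the occurrence of a broadcast is itself the alarm. Unlike the algorithm of [5], Algorithm 1 requires the agents to know $n,B,w,G$ and $D$.

### 3.2. Performance metrics

Following [5, 6], for a comparator $y_{[T]}=(y_1,\dots,y_T)\in\mathcal X_T$ we define
$$\text{Net-Reg}=\frac1n\sum_{i=1}^n\sum_{t=1}^T\big(f_t(x_{i,t})-f_t(y_t)\big),\qquad \text{Net-CCV}=\frac1n\sum_{i=1}^n\sum_{t=1}^T\|[g_t(x_{i,t})]_+\|.$$
The path-length of the comparator is $P_T=\sum_{t<T}\|y_{t+1}-y_t\|$. Static regret is the case $P_T=0$.

## 4. Performance analysis

We begin with the upper bound.

**Theorem 1.** *Let Assumptions 1–3 hold and let $1\le u\le U$. Suppose that $\mathcal X_T$ contains a sequence of path-length at most $DU$. Then Algorithm 1 satisfies, for every $y_{[T]}\in\mathcal X_T$ with $P_T\le DU$,*
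$$\text{Net-Reg}=\mathcal O\Big(\Gamma_T(u)\Big(1+\frac{P_T}{u}\Big)\Big),\tag{5}$$
$$\text{Net-CCV}=\mathcal O\bigg(\Gamma_T(u)\sqrt{\frac Uu\log\Big(2+\frac{uT}{U\,\Gamma_T(u)}\Big)}\bigg).\tag{6}$$

The choice $U=u$ gives the optimal rate.

**Corollary 1.** *In Theorem 1, let $U=u$. Then, for all comparators with $P_T\le Du$,*
$$\text{Net-Reg}=\mathcal O(\Gamma_T(u)),\qquad \text{Net-CCV}=\mathcal O\big(\Gamma_T(u)\sqrt{\log(2+T)}\big).$$
*For $u=1$, the static regret is $\mathcal O(\sqrt T+S_T^{2/3})$, and hence $\mathcal O(\sqrt T+(T\Psi_T)^{1/3})$.*

A larger $U$ removes the restriction on the comparator.

**Corollary 2.** *In Theorem 1, let $u\le T$ and $U=\max\{u,uT/\Gamma_T(u)\}$. Then (5) holds for all $y_{[T]}\in\mathcal X_T$, and $\text{Net-CCV}=\mathcal O(\sqrt{T\,\Gamma_T(u)})$. The choice $u=\max\{1,\Psi_T/D\}$ gives (1).*

*Proof.* If $P_T>DU$, then $\text{Net-Reg}\le GDT\le G\Gamma P_T/u$. The violation bound follows from (6) and $\Gamma=\mathcal O(T)$. For the stated $u$, we have $u=\Theta(\Psi_T)$ and $\Gamma\le\sqrt{uT}+(Du^2T)^{1/3}=\mathcal O(\sqrt{uT})$. ∎

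**Remark 1.** The horizon need not be known. Restart Algorithm 1 at each $t=2^m$ with horizon $2^m$. The thresholds in that phase sum to at most $\Psi_{2^m}$, and an unfinished phase can be padded with zero functions. Summing geometric series gives Corollary 1 for every $T$, with $T\Psi_T$ in place of $S_T^2$. Using $u=\max\{1,\Psi_{2^m}/D\}$ in phase $m$ gives (1) for every $T$ in the same way, because $\Psi_t/t$ is non-increasing.

**Remark 2.** If the first $T_0$ thresholds exceed $D/4$, the agents play $a^+$ during those iterations and start afterwards. This adds $\mathcal O(T_0)$ to both metrics. The number $T_0$ is independent of $T$ whenever $\lim_t\tau_t<D/4$, which covers every sequence for which (1) is sublinear. Some restriction is necessary, since thresholds above $D$ allow no broadcast after the first.

We next show that $\Gamma_T(u)$ cannot be improved. Call an algorithm *admissible* if it obeys (3) and $x_{i,t}$ is a measurable function of a common random seed, the earlier feedback of agent $i$, and all earlier broadcasts of all agents. A broadcast may carry anything that the sender knew when it chose its decision. We allow two kinds of feedback:

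- (a) values and subgradients at the agent's own decision, for randomized algorithms;
- (b) the entire local functions, for deterministic algorithms.

Algorithm 1 and the algorithm of [5] are admissible.

**Theorem 2.** *Let $1\le u\le T$, let $\mathbb X$ be the unit ball of $\mathbb R^p$ with $p\ge2\cdot10^4\,T\log(4T)$, and let the thresholds satisfy Assumption 3. For every admissible algorithm there are two instances, fixed in advance and satisfying Assumption 1 with $G=1$, with the following properties.*

*(i) In the first, $g_t\equiv0$, and some comparator with $P_T\le D(u-1)$ gives $\mathbb E[\text{Net-Reg}]\ge\Gamma_T(u)/(68n^2)$.*

*(ii) In the second, $f_t\equiv0$, the set $\mathcal X_T$ contains a sequence with $P_T\le D(u-1)$, and $\mathbb E[\text{Net-CCV}]\ge\Gamma_T(u)/(68n)$.*

**Remark 3.** By Corollary 1 and Theorem 2, the best dimension-free regret against comparators with $P_T\le P\le D(T-1)$ is $\Theta(\Gamma_T(1+P/D))$. If the constraints admit a feasible sequence of path-length at most $P$, the best violation has the same order up to a factor $\sqrt{\log T}$. The case $P=0$ is that of a fixed feasible point. We make no optimality claim in fixed dimension, nor for the violation bound of Corollary 2.

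For a single agent, the optimal dynamic regret can be attained without knowing the path-length [19]. Large thresholds rule this out for deterministic algorithms.

**Theorem 3.** *Let $n=2$ and $\mathbb X=[-1,1]$, and let Assumption 3 hold. Suppose that a deterministic admissible algorithm has static regret at most $\mathcal R$ on all instances with $G=3$ and $g_t\equiv0$. If $N=\lceil2+12\mathcal R/\tau_T\rceil\le T$, then on some such instance $\text{Net-Reg}\ge T/56$ against a comparator with $P_T\le N$.*

**Remark 4.** Let $\tau_t=\tau_0/t^\theta$ with $0\le\theta<1/2$, and let $\mathcal R=\mathcal O(\Gamma_T(1))$. Then $N=\mathcal O(T^{2(1+\theta)/3})=o(T)$, so $\Gamma_T(1+N)=o(T)$. Hence no deterministic algorithm has regret $\mathcal O(\Gamma_T(1+P_T))$ for all comparators simultaneously.

## 5. Example

Let $\tau_t=\tau_0/t^\theta$ with $0<\tau_0\le D/4$, and suppose that a fixed feasible point exists. The table compares the best static regret given by Theorems 1 and 2 of [5], and the violation that accompanies it, with Corollary 1 for $u=1$. Each regret entry for this paper is optimal in the sense of Remark 3.

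| Thresholds | Regret, [5] | Violation, [5] | Regret, this paper | Violation, this paper |
|---|---|---|---|---|
| $\theta=0$ | not sublinear | not sublinear | $T^{2/3}$ | $T^{2/3}\sqrt{\log T}$ |
| $0<\theta<\frac12$ | $T^{1-\theta/2}$ | $T^{1-\theta/4}$ | $T^{(2-\theta)/3}$ | $T^{(2-\theta)/3}\sqrt{\log T}$ |
| $\frac12\le\theta<1$ | $T^{1-\theta/2}$ | $T^{1-\theta/4}$ | $\sqrt T$ | $\sqrt{T\log T}$ |
| $\theta\ge1$ | $\sqrt T$ | $T^{3/4}$ | $\sqrt T$ | $\sqrt{T\log T}$ |

Dither does not defeat the purpose of the trigger. An agent broadcasts at most $H+1$ times per block, and $K\le1+T/(\sigma\sqrt{\tau_T})$. For $\theta<1/2$, this is $\mathcal O(T^{2(1+\theta)/3})=o(T)$ broadcasts.

The regret improvement cannot come from a sharper analysis of the algorithm in Theorem 1 of [5]. Let $0<\theta<1$, and run that algorithm with its step-sizes $\alpha_t=\sqrt{\Psi_t/t}$ on $\mathbb X=[-1,1]$, starting from $x_{i,1}=0$. Take $g_{i,t}\equiv-1$ and $f_{i,t}(x)=\eta x$, where
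$$\eta=\tfrac12\min_{t\le T}\tau_t/\alpha_t=\Theta(T^{-\theta/2}).$$
By induction, $\hat x_{i,t}=0$ and $x_{i,t}=-\alpha_t\eta$ for $t\ge2$, so no agent broadcasts again. The regret against the point $-1$ is at least $\eta T/2=\Theta(\sqrt{T\Psi_T})$.

## 6. Conclusions

Under the triggering rule of [5], the thresholds add exactly the order $(1+P)^{1/3}(\sum_t\sqrt{\tau_t})^{2/3}$ to the dimension-free minimax regret. The same rate governs the constraint violation up to a factor $\sqrt{\log T}$. We leave open the price of the thresholds in fixed dimension, and whether randomized algorithms can adapt to an unknown path-length.

## Appendix A. Preliminary lemmas

In Appendices A and B, we complete the last block by setting $f_{i,t}=0$, $g_{i,t}=0$ and $y_t=y_T$ for $t>T$. This changes neither metric. Put $E=\sum_{k\le K}\tau_{t_k}$.

We first check that the agents communicate as intended.

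**Lemma 1.** *In every block $k$, the following hold.*

*(i) An agent that dithers during a frame broadcasts in each of the last $B$ iterations of that frame.*

*(ii) $v_{i,k}=\sum_j[M_k]_{ij}z_{j,k}$, where $M_k=\rho_kI+\frac{1-\rho_k}B\sum_{t=t_k+1}^{t_k+B}W_t$.*

*(iii) After frame $n$, all flags are up if some flag was up at the start of the block. Otherwise all flags are down.*

*(iv) $\sum_{t\in I_k}\|x_{i,t}-z_{i,k}\|\le2H\tau_{t_k}$.*

*Proof.* (i) Rule (3) implies $\|x_{i,t}-\hat x_{i,t}\|\le\tau_t$. If $t$ and $t+1$ lie in the frame, then $\|x_{i,t+1}-x_{i,t}\|=2\tau_{t_k}$. Hence $\|x_{i,t+1}-\hat x_{i,t}\|\ge2\tau_{t_k}-\tau_t\ge\tau_{t+1}$.

(ii) In frame 1, $x_{j,t}-x_{i,t}=(1-\rho_k)(z_{j,k}-z_{i,k})$.

(iii) By (i), an unflagged agent repeats its last broadcast in frames $2,\dots,n$. It is therefore silent, since $\tau_t>0$. So no flag rises if none was up. If some but not all flags are up at the start of a frame, Assumption 2 gives an edge from a flagged agent to an unflagged one during the last $B$ iterations of the frame. By (i), at least one more flag rises. Thus $n-1$ frames suffice.

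(iv) The distance is at most $\rho_kD$ during the first $H$ iterations, and zero afterwards. ∎

By (iii), all agents restart together. The restarts divide the blocks into *epochs* $\mathcal K_0,\dots,\mathcal K_J$, with step-size $\alpha_r=2^{-r}\alpha_0$ in epoch $r$. When $k$ is the last block of an epoch, $z_{i,k+1}$ denotes the value before the reset.

Next we estimate the cost of the block schedule.

**Lemma 2.** *We have $E=\mathcal O(\min\{\Gamma,T\})$ and $u\Lambda^2=\Theta(\Gamma^2)$. In particular, $\alpha_0=\Theta(u/\Gamma)$.*

*Proof.* Since the thresholds are non-increasing,
$$S_T\ge\sum_{k<K}\ell_k\sqrt{\tau_{t_{k+1}}}\ge\sigma\sum_{k=2}^K\tau_{t_k}.$$
Thus $E\le\tau_1+S_T/\sigma\le D/4+\Gamma$. Also $K\le T$, so $E\le DT/4$. Finally,
$$\sum_k\ell_k^2\le2(H+1)^2T+2\sigma^2E\le2(H+1)^2T+2\sigma^2\tau_1+2\sigma S_T,$$
and each of $uT$, $u\sigma^2$ and $u\sigma S_T$ is at most $\Gamma^2$. ∎

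For $k\in\mathcal K_r$, define
$$\bar z_k=\frac1n\sum_iz_{i,k},\quad \Delta_k^2=\sum_i\|z_{i,k}-\bar z_k\|^2,\quad b_{i,k}=G(\alpha_r\ell_k+\gamma q_{i,k}),\quad b_k^2=\sum_ib_{i,k}^2.$$
Note that $\|d_{i,k}\|\le b_{i,k}$. The next lemma controls the disagreement.

**Lemma 3.** *For every epoch, $\sum_{k\in\mathcal K_r}\Delta_k^2\le\delta^{-2}\sum_{k\in\mathcal K_r}b_k^2$.*

*Proof.* Write $M=M_k$. Since $M$ is doubly stochastic,
$$\sum_i\|v_{i,k}-\bar z_k\|^2=\Delta_k^2-\sum_i\sum_{j<l}M_{ij}M_{il}\|z_{j,k}-z_{l,k}\|^2.$$
We have $M_{ii}\ge w$, and $M_{ij}\ge w/(2B)$ on the edges of a strongly connected graph. Choose a spanning tree of the underlying undirected graph, and let $\Sigma$ be the sum of $\|z_{i,k}-z_{j,k}\|^2$ over its edges. The subtracted term is at least $w^2\Sigma/(2B)$. Moreover,
$$\Delta_k^2=\frac1n\sum_{i<j}\|z_{i,k}-z_{j,k}\|^2\le\frac{n^2}2\Sigma .$$
Hence $\sum_i\|v_{i,k}-\bar z_k\|^2\le(1-2\delta)\Delta_k^2\le(1-\delta)^2\Delta_k^2$.

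Projection does not increase pairwise distances, so $\Delta_{k+1}\le(1-\delta)\Delta_k+b_k$. By convexity, $\Delta_{k+1}^2\le(1-\delta)\Delta_k^2+b_k^2/\delta$. Sum over the epoch, using that $\Delta_k=0$ in its first block. ∎

We also need to pass from local to network quantities. Let $\phi$ stand for $f$ or $h$. The Lipschitz property gives
$$\frac1n\sum_{i,j}\phi_{j,t}(x_{i,t})\le\sum_j\phi_{j,t}(x_{j,t})+2G\sum_i\|x_{i,t}-\bar z_k\|.$$
Also $\phi_{j,t}(x_{j,t})\le\tilde\phi_{j,t}(z_{j,k})+G\|x_{j,t}-z_{j,k}\|$. Summing over $I_k$ and using Lemma 1(iv),
$$\frac1n\sum_{t\in I_k}\sum_{i,j}\phi_{j,t}(x_{i,t})\le\sum_{t\in I_k}\sum_j\tilde\phi_{j,t}(z_{j,k})+2G\sqrt n\,\ell_k\Delta_k+6nGH\tau_{t_k}.\tag{7}$$

For a comparator $y_{[T]}\in\mathcal X_T$, define
$$R_k=\sum_{t\in I_k}\sum_i\big(f_t(x_{i,t})-f_t(y_t)\big)-6nGH\tau_{t_k},\qquad R^{(r)}=\sum_{k\in\mathcal K_r}R_k,\qquad Q_r=\sum_{k\in\mathcal K_r}\sum_iq_{i,k}^2.$$

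**Lemma 4.** *For every epoch $r$ and every $y_{[T]}\in\mathcal X_T$,*
$$\alpha_rR^{(r)}+\frac\gamma2Q_r\le nD^2u+\frac32nDP_T.$$

*Proof.* Fix $k\in\mathcal K_r$, and let $\pi_k=\sum_{t\in I_k}\|y_{t+1}-y_t\|$. For $t\in I_k$ we have $\|y_t-y_{t_k}\|\le\min\{\pi_k,D\}\le\sqrt{D\pi_k}$. Also $\tilde f_{i,t}(y_t)\le f_{i,t}(y_t)$ and $\tilde h_{i,t}(y_t)\le h_{i,t}(y_t)=0$. The definitions of $q_{i,k}$ and $d_{i,k}$ then give
$$\alpha_r\sum_{t\in I_k}\big(\tilde f_{i,t}(z_{i,k})-f_{i,t}(y_t)\big)+\gamma q_{i,k}^2\le\langle d_{i,k},z_{i,k}-y_{t_k}\rangle+b_{i,k}\sqrt{D\pi_k}.$$
Sum over $i$. Apply (7) with $\phi=f$, the bound $\alpha_rG\sqrt n\,\ell_k\le b_k$, and Young's inequality, to get
$$\alpha_rR_k+\gamma\sum_iq_{i,k}^2\le\sum_i\langle d_{i,k},z_{i,k}-y_{t_k}\rangle+\frac{b_k^2}2+\frac{nD\pi_k}2+2b_k\Delta_k.\tag{8}$$

For any $y\in\mathbb X$, non-expansiveness of the projection gives
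$$2\langle d_{i,k},v_{i,k}-y\rangle\le\|v_{i,k}-y\|^2-\|z_{i,k+1}-y\|^2+b_{i,k}^2 .$$
Since $M_k$ is doubly stochastic, $\sum_i\|v_{i,k}-y\|^2\le\sum_i\|z_{i,k}-y\|^2$ and $\sum_i\|z_{i,k}-v_{i,k}\|^2\le4\Delta_k^2$. Hence the right side of (8) is at most
$$\frac12\sum_i\big(\|z_{i,k}-y_{t_k}\|^2-\|z_{i,k+1}-y_{t_k}\|^2\big)+b_k^2+4b_k\Delta_k+\frac{nD\pi_k}2 .$$
Replacing $y_{t_k}$ by $y_{t_{k+1}}$ in the subtracted squares costs at most $nD\pi_k$, and the squares then telescope. Sum over the epoch. Lemma 3 and the Cauchy–Schwarz inequality give
$$\alpha_rR^{(r)}+\gamma Q_r\le\frac{nD^2}2+\frac32nDP_T+\frac5\delta\sum_{k\in\mathcal K_r}b_k^2 .$$
Finally,
$$\sum_{k\in\mathcal K_r}b_k^2\le2G^2\Big(n\alpha_0^2\sum_{k\in\mathcal K_r}\ell_k^2+\gamma^2Q_r\Big),\tag{9}$$
and $10G^2/\delta=1/(2\gamma)$. By (4), the last term of the preceding inequality is therefore at most $nD^2u/2+\gamma Q_r/2$. The claim follows since $u\ge1$. ∎

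## Appendix B. Proof of Theorem 1

Let $A=3nD^2U$, so that $\gamma\bar Z/2=3A$. Fix a comparator with $P_T\le DU$. The right side in Lemma 4 is then at most $A$. Every epoch $r<J$ ends with a restart, so $Q_r\ge\bar Z$. Therefore
$$R^{(r)}\le-\frac{2A}{\alpha_r}\quad(r<J),\qquad R^{(J)}\le\frac A{\alpha_J}.\tag{10}$$

**(i) Regret.** If $J\ge1$, then $A/\alpha_J=2A/\alpha_{J-1}$, and (10) gives $\sum_rR^{(r)}\le0$. If $J=0$, we apply Lemma 4 directly. In both cases,
$$\text{Net-Reg}=\frac1n\sum_rR^{(r)}+6GHE\le\frac{D^2u+\frac32DP_T}{\alpha_0}+6GHE.$$
Lemma 2 now yields (5).

**(ii) Violation.** A comparator with $P_T\le DU$ exists by hypothesis, so (10) is available. If $J\ge1$, then
$$\frac{2^JA}{\alpha_0}\le-R^{(J-1)}\le nGDT+6nGHE=\mathcal O(T).$$
With Lemma 2, this gives $J+1=\mathcal O(\log(2+uT/(U\Gamma)))$, which also holds if $J=0$.

Since $\tilde h_{i,t}(z_{i,k})\le h_{i,t}(z_{i,k})\le G\|z_{i,k}-y_t\|$, we have $q_{i,k}\le GD$. An epoch ends one block after a counter first reaches $\bar Z$. Hence $Q_r\le n(\bar Z+2G^2D^2)$ for every $r$, and
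$$Q:=\sum_rQ_r=\mathcal O(U(J+1)).$$

Now $\|[g_t(x)]_+\|\le\sum_jh_{j,t}(x)$. Apply (7) with $\phi=h$, then the Cauchy–Schwarz inequality and Lemma 3:
$$\begin{aligned}\text{Net-CCV}&\le\sum_k\ell_k\Big(\sum_iq_{i,k}+2G\sqrt n\,\Delta_k\Big)+6nGHE\\&\le\sqrt n\,\Lambda\Big(\sqrt Q+\frac{2G}\delta\Big(\sum_kb_k^2\Big)^{1/2}\Big)+6nGHE.\end{aligned}$$
By (9) and (4), $\sum_kb_k^2=\mathcal O(u+Q)$. By Lemma 2, $\Lambda=\mathcal O(\Gamma/\sqrt u)$ and $E=\mathcal O(\Gamma)$. This proves (6). ∎

## Appendix C. Proof of Theorem 2

Agent 1 will observe a target that moves in fresh orthogonal directions. While agent 1 is silent, agent 2 falls behind the target. If agent 1 broadcasts before the target has moved far, it must itself step away from the target.

Here $D=2$ and $\tau_t\le1/2$. Write $\Gamma=\Gamma_T(u)$ and $\varepsilon=1/(68\sqrt T)$.

**Step 1: the target.** Put
$$\lambda=\frac14\min\Big\{1,\frac u{S_T}\Big\},\qquad \nu_t=\lambda\sqrt{\tau_t}+\frac u{4T}.$$
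The sequence $\nu_t$ is non-increasing, with $\nu_t\le1/2$, $\sum_{t\le T}\nu_t\le u/2$ and $\sqrt{\nu_t}\ge34\varepsilon$.

Partition $[T]$ greedily into maximal intervals, called *stages*, on each of which the $\nu_t$ sum to at most $1$. Every stage but the last has sum above $1/2$. If there are at least two stages, the last two together have sum above $1$. Hence there are at most $u$ stages.

Let $e_1,\dots,e_T$ be a uniformly random orthonormal family in $\mathbb R^p$, independent of the seed. Define
$$c_t=\sum_{s\le t,\ s\text{ in the stage of }t}\sqrt{\nu_s}\,e_s .$$
Let $y_t$ be the value of $c$ at the last iteration of the stage of $t$. Then $c_t,y_t\in\mathbb X$ and $P_T\le2(u-1)$.

**Step 2: the functions.** Let $\omega_{i,t}$ be the unit vector along $x_{i,t}-c_t$, or $0$ if this difference vanishes. Define
$$\varphi_t(x)=\Big[\max_{\omega\in\Omega_t}\langle\omega,x-c_t\rangle-\varepsilon\Big]_+,$$
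where

- $\Omega_t=\{\omega:\|\omega\|\le1,\ \langle\omega,y_t-c_t\rangle\le\varepsilon\}$ for feedback (a);
- $\Omega_t=\{\omega_{1,t},\omega_{2,t}\}$ for feedback (b).

The function $\varphi_t$ is convex, nonnegative and $1$-Lipschitz on $\mathbb R^p$. For claim (i) take $f_{1,t}=\varphi_t$, and for claim (ii) take $g_{1,t}=\varphi_t$. All other local functions are zero. The argument below applies to each of these two instances.

We analyze a *reference run*. For feedback (b), it is the actual run. For feedback (a), it is the run with $\varphi_t$ replaced by $\psi_t(x)=[\|x-c_t\|-\varepsilon]_+$. Let $\mathcal F_t$ be generated by the seed and $e_1,\dots,e_t$. In the reference run, all decisions and broadcasts at iteration $t$ are $\mathcal F_{t-1}$-measurable.

For $s\le t$, let $\tilde x_{s,t}$ be the decision that agent 2 would make at iteration $t$ if agent 1 were silent at iterations $s+1,\dots,t-1$. Agents $2,\dots,n$ have zero functions, so $\tilde x_{s,t}$ depends only on the seed and the broadcasts of agent 1 up to iteration $s$. It is therefore $\mathcal F_{s-1}$-measurable.

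**Step 3: a good event.** Let $\mathcal A$ be the event that, in the reference run, for all $s\le t\le T$ and $i\in\{1,2\}$,
$$|\langle\tilde x_{s,t},e_s\rangle|<\varepsilon,\qquad|\langle x_{1,t},e_t\rangle|<\varepsilon,\qquad|\langle\omega_{i,t},y_t-c_t\rangle|<\varepsilon .$$
Condition on $\mathcal F_{s-1}$, $\mathcal F_{t-1}$ and $\mathcal F_t$, respectively. In each inner product, the first vector is then fixed and has norm at most $1$. The second is uniform on a centered sphere of radius at most $1$ in a subspace of dimension at least $p-T$.

If $\xi$ is uniform on the unit sphere of $\mathbb R^d$ and $\|x\|\le1$, then $\Pr(\langle x,\xi\rangle\ge\varepsilon)\le\exp(-d\varepsilon^2/2)$ [20, Lemma 2.2]. There are at most $4T^2$ conditions, so
$$\Pr(\mathcal A)\ge1-8T^2\exp\big(-(p-T)\varepsilon^2/2\big)\ge\tfrac12 .$$

On $\mathcal A$, we have $\varphi_t(y_t)=0$ and $\omega_{i,t}\in\Omega_t$. Consequently,
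$$\varphi_t(x_{i,t})\ge\|x_{i,t}-c_t\|-\varepsilon\quad(i=1,2),\qquad \|x_{1,t}-c_t\|\ge\langle c_t-x_{1,t},e_t\rangle\ge\tfrac12\sqrt{\nu_t}>\varepsilon.\tag{11}$$
For feedback (a), the strict inequality $\langle\omega_{1,t},y_t-c_t\rangle<\varepsilon$ implies that $\varphi_t=\psi_t$ near $x_{1,t}$. By (11), this function is differentiable at $x_{1,t}$. By induction on $t$, the actual run equals the reference run on $\mathcal A$.

**Step 4: the tracking error.** Work on $\mathcal A$. Put $L_i=\sum_t\|x_{i,t}-c_t\|$ and $L=L_1+L_2$. By (11),
$$4L_1\ge\sqrt{uT}\ge u.\tag{12}$$

Cut $[T]$ just before each broadcast of agent 1 and just before the start of each stage. Consider a resulting segment $\{a,\dots,b-1\}$, and write $\ell=b-a$ and $V=\sum_{s=a}^{b-1}\nu_s$. For $a\le s\le t<b$, we have $x_{2,t}=\tilde x_{s,t}$, so $\langle c_t-x_{2,t},e_s\rangle\ge\sqrt{\nu_s}/2$. Bessel's inequality and the monotonicity of $\nu$ give
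$$\|x_{2,t}-c_t\|\ge\frac12\Big(\sum_{s=a}^t\nu_s\Big)^{1/2}\ge\frac{t-a+1}{2\ell}\sqrt V .$$
Summing over all iterations,
$$\sum_{\text{segments}}\ell\sqrt V\le4L_2.\tag{13}$$

Call a segment *inner* if it is neither the first nor the last of its stage. For an inner segment, $a$ and $b$ are consecutive broadcast times of agent 1 in one stage, and $\|c_b-c_a\|^2\le V$. Rule (3) then gives
$$\tau_b\le\|x_{1,b}-x_{1,a}\|\le\|x_{1,a}-c_a\|+\|x_{1,b}-c_b\|+\sqrt V .$$
By (13), the sum of $\tau_b$ over inner segments is at most $2L_1+4L_2$. At most $2u$ segments are not inner, and every starting point other than $1$ is the endpoint $b$ of the preceding segment. Using $\tau_t\le1/2$ and (12),
$$\sum_{\text{segments}}\tau_a\le2L_1+4L_2+u+\tfrac12\le8L_1+4L_2.\tag{14}$$

For a segment, put $\varsigma=\sum_{t=a}^{b-1}\sqrt{\tau_t}$. Then $\ell^2\tau_a\ge\varsigma^2$ and $V\ge\lambda\varsigma$, so
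$$\ell\sqrt V+\tau_a\ge(\ell\sqrt V)^{2/3}\tau_a^{1/3}\ge\lambda^{1/3}\varsigma .$$
Adding (13) and (14) yields $\lambda^{1/3}S_T\le8L$. If $u\le S_T$, this gives $(uS_T^2)^{1/3}\le13L$. If $u>S_T$, then $(uS_T^2)^{1/3}\le u\le4L$ by (12). In both cases $\Gamma\le17L$.

**Step 5: conclusion.** On $\mathcal A$, by (11) and $\varphi_t\ge0$,
$$\Phi:=\sum_{i=1}^n\sum_{t=1}^T\varphi_t(x_{i,t})\ge\frac\Gamma{17}-2\varepsilon T\ge\frac\Gamma{34}.$$
Whenever $\varphi_t(y_t)=0$ for all $t$, we have $\text{Net-Reg}=\Phi/n^2$ in the first instance. In the second instance, $y_{[T]}$ is then feasible and $\text{Net-CCV}=\Phi/n$.

For feedback (b), fix any family $(e_t)$ for which $\mathcal A$ holds, together with the functions it generates. For feedback (a), the functions depend only on $(e_t)$, and $\varphi_t(y_t)=0$ always. Since $\Phi\ge0$, the actual run has $\mathbb E[\Phi]\ge\Gamma/68$. Some fixed family $(e_t)$ therefore attains this bound in expectation over the seed alone. ∎

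## Appendix D. Proof of Theorem 3

The proof is a cut-and-paste argument of the kind used in communication complexity. Write $\tau=\tau_T\le1/2$. Starting at $t=1$, take $N$ consecutive intervals of length $\ell=\lfloor T/N\rfloor\ge T/(2N)$. All losses after these intervals are zero. On each interval, let
$$f_{i,t}(x)=|x|+2s_ix,\qquad\text{so that}\qquad f_t(x)=|x|+(s_1+s_2)x .$$
The signs $s_1,s_2\in\{-1,1\}$ are chosen interval by interval.

Say that an agent *becomes active* in an interval when it broadcasts, or when the sum of its $|x_{i,t}|$ within the interval reaches $\tau$. Given the past, simulate the interval with $s_1=s_2=1$.

- If neither agent becomes active, keep these signs and call the interval *quiet*.
- Otherwise, let $i$ be an agent that becomes active first, at iteration $t^*$, and reverse the sign of the other agent.

In the second case, $f_t(x)=|x|$ on the interval, and some agent still becomes active. Indeed, either the other agent now broadcasts in the interval before $t^*$, or agent $i$ has the same information as in the simulation and becomes active at $t^*$.

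Let $N_q$ be the number of quiet intervals, and let $Y$ be the sum of $|x_{1,t}|+|x_{2,t}|$ over the non-quiet ones. No broadcast occurs in a quiet interval. Two consecutive broadcasts of agent $i$, at iterations $s$ and $t$, satisfy $|x_{i,s}|+|x_{i,t}|\ge\tau$. So the $N$ intervals contain at most $2Y/\tau$ broadcasts after iteration $1$. A non-quiet interval other than the first contains such a broadcast or contributes at least $\tau$ to $Y$. Hence
$$N-N_q\le1+3Y/\tau .$$

In a quiet interval, $f_t(x)\ge-|x|$, so the agents' average loss over the interval is at least $-\tau$. The comparator $0$ has zero loss, and therefore
$$\mathcal R\ge\frac Y2-\tau N_q\ge\frac\tau6(N-1-7N_q).$$
Since $N/2\ge1+6\mathcal R/\tau$, this gives $N_q\ge N/14$.

Now let $y_t=-1$ on quiet intervals and $y_t=0$ elsewhere. Then $P_T\le N$, and $f_t(y_t)=-1$ on quiet intervals. It follows that
$$\text{Net-Reg}\ge N_q(\ell-\tau)\ge\frac{N_q\ell}2\ge\frac T{56}.\qquad∎$$
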